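# Learning a minimal I-map under faithfulness: The randomized cost is $n\,2^{\Theta(\sqrt{\log n})}$ independence tests

Claude

*Autonomous unpublished manuscript*

**Abstract** Constrained hill climbing was designed to reduce the number of statistics computed when learning a Bayesian network while keeping one guarantee: under faithfulness, the output is a minimal I-map. We determine how far such a reduction can go for algorithms that use their statistics as error-free independence tests. For $n$ variables, a quadratic number of tests is unavoidable if each test concerns a single arc, as in hill climbing. If the algorithm is never allowed to fail, exactly $n(n-1)/2$ tests are needed in the worst case, whatever their form.

With tests between a variable and a set of variables, and a small probability of failure, the cost becomes almost linear. We give a randomized algorithm that, for every faithful distribution, returns a minimal I-map with high probability after $n\,2^{O(\sqrt{\log n})}$ tests. No sparsity assumption is made. We also prove that $n\,2^{\Omega(\sqrt{\log n})}$ tests are necessary, even when arbitrary sets of variables can be tested. The bound is therefore optimal up to the constant in the exponent.

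## 1 Introduction

A Bayesian network represents the independences of a probability distribution by a directed acyclic graph (DAG). When the graph is learned from data, a basic requirement is that it be a *minimal I-map*: all the independences it displays are true, and no arc can be removed without losing this property (Pearl, 1988).

Algorithms approach this goal in two ways:

- *Constraint-based methods* test independence statements. Given any ordering of the $n$ variables, $\binom n2$ tests produce a minimal I-map of a faithful distribution (Pearl, 1988). To our knowledge this is the best bound available for unrestricted networks.
- *Score+search methods* compare the scores of neighboring graphs. For a locally consistent score, the sign of a difference is asymptotically an independence test (Chickering, 2002).

Gámez, Mateo and Puerta (2011) used the second observation to restrict hill climbing progressively. They take the minimal I-map property as the guarantee to be kept, and the number of computed statistics, or *calls*, as the cost. On their largest network, with 801 variables and 5000 instances, the cost falls from 1,543,025 calls to 642,822, about two for each pair of variables. A one-iteration version followed (Gámez et al, 2012), and Nandy et al (2018) studied adaptive restriction in the space of equivalence classes.

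The lower bounds we know of concern more demanding goals. Identifying or verifying the Markov equivalence class takes a number of tests exponential in the size of its largest undirected clique (Zhang et al, 2024; Franquesa Monés et al, 2026). Korhonen et al (2024) prove lower bounds for identifying a Markov network. These results do not apply when any one of the many minimal I-maps is acceptable.

The aim of this paper is to find the cost of the minimal I-map guarantee itself. Table 1 collects the results. All assume faithfulness and correct yes/no answers to the tests. Logarithms are in base 2.

**Table 1** Worst-case number of independence tests. The last row holds for all sufficiently large $n$.

| Task | Tests allowed | Failure probability | Number of tests |
|---|---|---|---|
| Find a minimal I-map | single arcs | $1/3$ | $\Theta(n^2)$ |
| Find a minimal I-map | arbitrary | $0$ | exactly $\binom n2$ |
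| Verify a minimal I-map | arbitrary | $1/3$ | $\Omega(n^2)$ |
| Find a minimal I-map | arbitrary | any value in $[1/n,1/3]$ | between $n\,2^{0.46\sqrt{\log n}}$ and $n\,2^{5\sqrt{\log n}}$ |

The first three rows are elementary, and the last is our main result. The output may have $\binom n2$ arcs, and with high probability every one of them is necessary, although almost none is tested individually. On the other hand, $n\log^c n$ tests are insufficient for every constant $c$.

The rest of the paper is organized as follows. Section 2 gives the preliminaries, and Section 3 defines the cost model and proves the quadratic bounds. Section 4 contains the main lower bound. Section 5 collects the properties of d-connection needed by the algorithm, which is presented in Section 6 and analyzed in the appendix. Section 7 concludes.

## 2 Preliminaries

Let $\mathcal G$ be a DAG on a set $V$ of $n$ variables, also called nodes. We write $An(T)$ for the set consisting of $T$ and its ancestors. The moral graph $\mathcal M_T$ has node set $An(T)$, and joins two nodes if one is a parent of the other or they have a common child in $An(T)$. Conditional independence in a distribution $p$ is denoted by $I_p(A,B\mid S)$.

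**Definition 1** A DAG is an *I-map* of $p$ if each of its d-separations is an independence of $p$. It is a *minimal I-map* if deleting any arc destroys this property. The distribution $p$ is *faithful* to $\mathcal G$ if its independences are exactly the d-separations of $\mathcal G$.

From now on $p$ is faithful to an unknown DAG $\mathcal G$, to which all graphical notions refer.

**Definition 2** For $T\subseteq V$ and distinct $u,v\in V$, write $u\sim_T v$ if $u$ and $v$ are d-connected given $T\setminus\{u,v\}$. Put $C_T(u)=\{v\ne u: u\sim_T v\}$. The *boundary DAG* of an ordering $v_1,\dots,v_n$ gives $v_k$ the parent set $C_T(v_k)\cap T$, where $T=\{v_1,\dots,v_k\}$.

We use the following published results.

**Proposition 1**

1. *(Pearl, 1988) The boundary DAG of an ordering is the unique minimal I-map of $p$ whose arcs respect that ordering.*
2. *(Lauritzen et al, 1990) $u\sim_T v$ if and only if $\mathcal M_{T\cup\{u,v\}}$ contains a path from $u$ to $v$ with no interior node in $T$.*
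3. *(Shachter, 1998; Studený, 1998) Nodes $u,v\notin S$ are d-connected given $S$ if and only if they are joined by a walk in $\mathcal G$ on which every collider is in $S$ and every non-collider is outside $S$.*
4. *(Meek, 1995) Every DAG has a strictly positive faithful distribution on binary variables.*

## 3 Learning minimal I-maps by independence tests

**Definition 3** A *test* takes disjoint sets $A,B,S$, with $A$ and $B$ nonempty. It is *positive* if $I_p(A,B\mid S)$ holds and *negative* otherwise. It is a *family test* if $|A|=1$, and a *single-arc test* if $|A|=|B|=1$.

Hill climbing evaluates differences $f(a,S\cup\{b\})-f(a,S)$ of family scores, which correspond to single-arc tests. A family test also costs two calls. Indeed, for BIC with $m$ instances, $f(a,S\cup B)-f(a,S)$ is $m$ times the empirical conditional mutual information minus a penalty of order $\log m$. For a fixed positive discrete $p$, its sign answers the test with probability tending to one.

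Our algorithms access $p$ only through tests, which may be chosen adaptively. By Proposition 1(4), we can regard $\mathcal G$ itself as the input.

**Proposition 2** *Let $0\le\delta<1/2$.*

1. *An algorithm that finds a minimal I-map with probability at least $1-\delta$ on every input, using single-arc tests only, tests at least $(1-2\delta)\binom n2$ pairs in expectation on some input.*
2. *For algorithms that never fail, $\binom n2$ tests are sufficient, and are necessary in the worst case even if arbitrary tests are allowed.*
3. *Deciding with error at most $\delta$ whether a given complete DAG is a minimal I-map takes at least $(1-2\delta)\binom n2$ tests in expectation on some input.*

*Proof* (1) On the empty graph, the algorithm returns the empty graph with probability at least $1-\delta$. A run that does not test the pair $\{u,v\}$ is identical when the input is the single arc $u\to v$, and there the empty output is wrong. So each pair is tested with probability at least $1-2\delta$.

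(2) Sufficiency is Proposition 1(1). For necessity, let $\mathcal G$ be complete. Every test is negative, and the output must be a complete DAG, say with ordering $v_1,\dots,v_n$. For $i<k$ let $S=\{v_1,\dots,v_{k-1}\}\setminus\{v_i\}$. List first $S$, then $v_i,v_k$, then the other nodes, and take all forward arcs except $v_i\to v_k$. Up to symmetry, the only independence of this DAG is $I_p(v_i,v_k\mid S)$, and for this input the output is not minimal. Hence each of these $\binom n2$ tests must be made.

(3) Apply the argument of (1) to the graphs of (2). □

DAGs with a single independence appear in Kočka et al (2001), and Zhang et al (2024) use them for query lower bounds. The proof of (1) still works if a test returns the exact conditional mutual information. So the magnitudes of single-arc differences do not remove the quadratic barrier.

## 4 Can a linear number of tests be enough?

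The graphs used in Proposition 2(2) do not trouble a randomized algorithm, because a random ordering is unlikely to meet their only independence. We need independences that are met more often and are still expensive to rule out.

**Definition 4** Let $s\ge1$ and $d=2\cdot5^s$. A *trap* on a block of $d$ nodes is specified by distinct nodes $a,y_1,\dots,y_s,x_1,\dots,x_s$. The other nodes are called *ordinary*. List the $y_i$, then $a$, then the ordinary nodes in a fixed order, then the $x_i$. The trap is the DAG with all forward arcs except those from $a$ to ordinary nodes.

In a trap, the only nonadjacent pairs consist of $a$ and an ordinary node. Such a pair has the $y_i$ as common parents and the $x_i$ as common children. Thus a positive test $(A,B\mid S)$ must have $A=\{a\}$ or $B=\{a\}$, and

$$y_i\in S,\qquad x_i\notin S\qquad(1\le i\le s).\tag{1}$$

Conversely, if (1) holds and $v$ is ordinary, then $a\not\sim_S v$ by Proposition 1(2).

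We say that an ordering *exposes* the trap if some ordinary node $v$ comes after $a$ and all the $y_i$, and before all the $x_i$. In that case its boundary DAG lacks the arc $a\to v$.

*Example 1* The same construction on four nodes has arcs $y\to a$, $y\to v$, $y\to x$, $a\to x$ and $v\to x$. Its only independence is $I_p(a,v\mid y)$. The ordering $y,a,v,x$ exposes it. The orderings $x,y,a,v$ and $a,v,y,x$ have complete boundary DAGs.

**Proposition 3** *Fix an ordering of a block and fewer than $d\,2^s/4$ tests on it. Some trap is exposed by the ordering and makes all these tests negative.*

*Proof* We construct a random exposed trap. Choose $a$ uniformly from the first $5^s$ nodes, and let $I_0$ be the last $5^s$ nodes. For $i=1,\dots,s$, divide $I_{i-1}$ into five equal consecutive intervals $J_1,\dots,J_5$. Take each of the following options with probability $1/2$, drawing the nodes uniformly and independently:

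- $y_i\in J_1$, $I_i=J_2$, $x_i\in J_3$;
- $y_i\in J_3$, $I_i=J_4$, $x_i\in J_5$.

The single node of $I_s$ shows that the trap is exposed.

Fix a test $(A,B\mid S)$, and condition on the choices before level $i$. Let $\rho$ be the fraction of $J_3$ that belongs to $S$. Condition (1) holds for $i$ with probability at most $1-\rho$ under the first option, and at most $\rho$ under the second. Its probability is therefore at most $1/2$.

Independently, $\{a\}$ equals $A$ or $B$ with probability at most $2/5^s=4/d$. So the test is positive with probability at most $4/(d\,2^s)$, and a union bound finishes the proof. □

An algorithm could ignore a rare trap in one block, but it cannot do so in many blocks at once.

**Proposition 4** *Suppose $n\ge32\,d^{2s+2}$. A randomized algorithm that returns a minimal I-map with probability at least $2/3$ on every faithful input must make more than $n\,2^s/64$ tests in the worst case, even if arbitrary tests are allowed. In particular, for large $n$ it needs more than $n\,2^{0.46\sqrt{\log n}}$ tests.*

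*Proof* Form $M=\lfloor n/d\rfloor$ blocks, with no arcs between them, and leave the other nodes isolated. Independently for each block, use a fixed complete DAG with probability $1/2$, and a uniformly random trap otherwise. Every possibility for a block has probability at least $\eta=1/(2d^{2s+1})$.

Suppose the algorithm makes at most $n2^s/64\le Md\,2^s/32$ tests. By averaging (Yao, 1977), we may fix its random choices so that it succeeds with probability at least $2/3$ on this random input.

A test is positive exactly when its restrictions to all blocks meeting both $A$ and $B$ are positive. We answer it by examining these restrictions in turn, stopping at the first negative one. Whenever a restriction is positive, we *disclose* the whole graph of that block. Record all this information in the transcript.

Each piece of information concerns one block, so the blocks are independent given the final transcript. All that is known about an undisclosed block is a list of negative tests. Each original test contributes at most one entry to these lists.

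Complete blocks are never disclosed. By Hoeffding's inequality, at least $M/4$ blocks remain undisclosed, except with probability $e^{-M/8}$. At most $M/8$ blocks have $d\,2^s/4$ or more entries in their lists. Hence at least $M/8$ undisclosed blocks have fewer.

Fix such a transcript, the output DAG $\mathcal H$, and a topological ordering of $\mathcal H$. To be correct, $\mathcal H$ must be the boundary DAG of this ordering. For each of the blocks just counted, both the complete graph and an exposed trap are consistent with the transcript, by Proposition 3. Each has conditional probability at least $\eta$, and they require different arcs inside the block. So $\mathcal H$ is wrong there with conditional probability at least $\eta$, independently over the blocks.

Since $M\ge32d^{2s+1}$, the probability of success is at most

$$e^{-M/8}+(1-\eta)^{M/8}\le e^{-4}+e^{-2}<2/3,$$

a contradiction. Finally, the largest admissible $s$ is $\sqrt{\log n/(2\log5)}-O(1)$, and $1/\sqrt{2\log 5}>0.46$. □

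## 5 Behavior of d-connection when a node is removed

Our algorithm builds an ordering backwards, by removing nodes from a set $T$. We therefore need to know how $\sim_T$ depends on $T$. The first property is a way of reading the Bayes-ball procedure of Shachter (1998).

**Proposition 5** *Fix $\mathcal G$ and a node $a$.*

1. *There is a deterministic exploration that inspects nodes one at a time, asks only whether they belong to $T$, and inspects exactly the nodes of $C_T(a)$.*
2. *If $T$ and $T'$ agree on $C_T(a)$, then $C_{T'}(a)=C_T(a)$.*
3. *For $B\subseteq V\setminus\{a\}$, one family test decides whether $B$ meets $C_T(a)$. The members of $B\cap C_T(a)$ can be listed with $O(\log n)$ family tests per member, plus one.*

*Proof* Call a walk from $a$ *open* if it does not return to $a$, its colliders are in $T$, and its other interior nodes are outside $T$. By Proposition 1(3), after cutting walks at repeated endpoints, $C_T(a)$ is the set of endpoints of nontrivial open walks.

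Repeatedly inspect the first uninspected node that ends a nontrivial open walk whose interior has already been inspected. Every inspected node is in $C_T(a)$. By induction on the length of a walk, every node of $C_T(a)$ is eventually inspected. This proves (1). In (2), the explorations for $T$ and $T'$ are identical.

Applying (2) in both directions, $B$ misses $C_T(a)$ exactly when it misses $C_{T\setminus B}(a)$. The latter statement is $I_p(a,B\mid T\setminus(B\cup\{a\}))$. Members are found by repeated halving, as in ordinary group testing (Du and Hwang, 2000). □

**Definition 5** A *sink of $T$* is a node of $T$ with no proper descendant in $T$. A *relay of $T$* is a sink of $T$ or a node of $An(T)\setminus T$.

**Proposition 6**

1. *If $u\sim_T v$ but $u\not\sim_{T\setminus\{x\}}v$, then $x$ is a sink of $T$.*
2. *Let $u,b,v\in An(T)$ be distinct, with $b$ a relay of $T$. If $u\sim_T b$ and $b\sim_T v$, then $u\sim_T v$.*

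*Proof* (1) Clearly $x\in T$. If $x$ is not a sink, removing it leaves $An(T)$ unchanged, so the path of Proposition 1(2) survives.

(2) Concatenate the two paths in $\mathcal M_T$. If $b\notin T$, the resulting walk has no interior node in $T$. If $b$ is a sink, it has no child in $An(T)$. Its two neighbors on the walk are then parents of $b$, so they are equal or adjacent, and $b$ can be bypassed. □

Part (1) is a form of the known rule that a node which creates a dependence is not an ancestor of the other nodes involved (Claassen and Heskes, 2011).

*Example 2* In Example 1, all pairs are related by $\sim_V$. Removing $x$ separates $a$ from $v$, which proves that $x$ is a sink. Removing $y$ immediately afterwards connects them again. Thus a separation can last for a single step, and checking the relation only now and then may miss it.

## 6 CE: constrained elimination

### 6.1 The four stages

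The algorithm first finds the connected components of $\mathcal G$ and then treats each separately. Below, $V$ denotes the current component, while $n$ is still the total number of variables. Set

$$\ell=\lceil\log n\rceil,\qquad N=4\ell,\qquad j=\lceil\sqrt{6\ell}\,\rceil,\qquad\gamma=2^{j+1}.$$

Initially $T=V$. To *eliminate* $x$ is to assign it a parent set and delete it from $T$. Eliminated nodes fill the ordering from the end, so the correct parent set is $C_T(x)\cap T$. To eliminate $x$ *directly* is to compute that set with $|T|-1$ tests. Recursive elimination is also used by Mokhtarian et al (2021), who select removable nodes in order to recover the equivalence class.

Our plan is to keep all pairs of $T$ related by $\sim_T$. The correct parent set is then $T\setminus\{x\}$, and needs no test. If the removal of $x$ is seen to destroy a connection, we *freeze* $x$, leaving it in $T$ until the last stage. By Proposition 6(1), a frozen node is a sink of $T$, and it remains one as $T$ shrinks. Connections are monitored from a few reference nodes called *anchors*.

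> **Algorithm 1:** Constrained elimination (CE) on a component $V$
>
> **Stage 1.** Eliminate nodes by the deterministic search of Proposition 8(1). Either $T$ becomes empty and we stop, or $|T|>N$ and we obtain anchors $Z=\{z_1,\dots,z_N\}\subseteq T$ such that $z\sim_T v$ for all $z\in Z$ and $v\in V\setminus\{z\}$.
>
> **Stage 2.** Toss a fair coin for each anchor. Take in turn the anchors $x$ that received heads. If $z\sim_{T\setminus\{x\}}v$ for all $z\in Z$ and $v\in V\setminus\{z\}$, eliminate $x$ directly. Otherwise freeze it.
>
> **Stage 3.** Put $R=T\setminus Z$ in uniformly random order $x_1,\dots,x_r$. At step $k=1,\dots,r$, freeze $x_k$ if an alarm is found (Section 6.2). Otherwise eliminate it with parents $T\setminus\{x_k\}$. The first node frozen in this stage becomes a further anchor $z_{N+1}$.
>
> **Stage 4.** Directly eliminate the unfrozen anchors still in $T$. Order the frozen nodes and find their parents by Proposition 8(2).

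An anchor keeps its role after it has been eliminated.

### 6.2 Progressive restriction of the checks

Put $U_k=\{x_{k+1},\dots,x_r\}$ and $h_k=\min(k,r-k+1)$. Consider an interval of steps $W=\{cw+1,\dots,(c+1)w\}\subseteq\{1,\dots,r\}$, where $c\ge0$ is an integer and $w$ is a power of two. Let $u_W=r-cw$. We call $W$ a *window* if $w=1$ or $\gamma w\le u_W$.

Let $X_W=\{x_k:k\in W\}$, and let $T_W$ be the set $T$ just before the first step of $W$. Define

$$\pi_W=\min\Big(1,\ 512\,\ell^2\gamma\sum_{k\in W}\frac1{h_k}\Big),\qquad \varphi_W=\begin{cases}0&w=1,\\ \gamma w/u_W&w>1.\end{cases}$$

We draw the following subsets of $V$, with all choices independent of each other, of the coins and of the order.

- For each window $W$ and $1\le i\le N+1$, a *sample* $\Sigma(i,W)$ contains each node with probability $\pi_W$.
- For each window $W$, $k\in W$ and $1\le t\le4\ell$, a *filter* $Q(k,W,t)$ contains each node with probability $\varphi_W$.

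**Definition 6** At step $k$, let $T'=T\setminus\{x_k\}$. Consider a triple $(i,W,b)$ such that the anchor $z_i$ exists, $k\in W$, and $b\in\Sigma(i,W)\setminus\{z_i\}$. It is an *alarm* if

1. $b\sim_T z_i$ and $b\not\sim_{T'}z_i$, and
2. $C_{T'}(b)\cap U_k\cap Q(k,W,t)=\emptyset$ for some $t$.

Checking a triple takes at most $4\ell+2$ tests, but there are too many triples to check them all. In the spirit of the forbidden parent lists of Gámez et al (2011), we use earlier tests to decide which later checks can be omitted.

**Definition 7** The *watch list* of $b$ for $W$ is the union of those sets $C_{T_W\setminus Y}(b)\cap X_W$, with $Y\subseteq X_W$, that have at most $j$ elements.

At the start of a window, CE computes the watch lists of the nodes sampled for it. At step $k$ it checks $(i,W,b)$ only if $x_k$ is on the watch list of $b$ for $W$.

**Proposition 7** *For all sufficiently large $n$ and every distribution faithful to a DAG on $n$ variables, CE can be implemented so that it makes at most $n\,2^{5\sqrt{\log n}}$ family tests and returns a* **minimal I-map** *with probability at least $1-1/n$.*

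The proof is in the appendix, and rests on the following idea. If a removal cuts off a node, it also cuts off all the relays connected to that node. Because the order is random, a node with few such relays is connected to few unprocessed nodes. Hence either many nodes are cut off, and a sparse sample finds one, or they depend on few steps, and a long window can be watched cheaply. One of the window lengths achieves the required balance.

## 7 Conclusions

Under faithfulness, the minimal I-map guarantee costs $n\,2^{\Theta(\sqrt{\log n})}$ independence tests for algorithms with bounded error. Both randomization and tests on sets are needed to get below a quadratic cost. In particular, no restriction of the neighborhood achieves this for a method that relies on single-arc tests. Finding a minimal I-map is also much cheaper than verifying one.

The upper bound describes the limit of this cost measure, and CE is not proposed as a practical learner. Its constants are large, its tests involve many variables, and its output can be dense. Our lower bound for arbitrary tests concerns yes/no answers, and does not cover algorithms that exploit the numerical scores of arbitrary families.

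It remains to find the constant in the exponent, and to determine the cost when the number of variables in a test is limited.

## A Proofs for Proposition 7

We need five auxiliary results, each concerning one component $V$. Throughout, $n$ is sufficiently large. The first result covers the deterministic stages. Its first part uses the path description of vertex elimination (Rose et al, 1976).

**Proposition 8**

1. *Stage 1 can be carried out, with correct parent sets, using $O(|V|\ell)$ family tests.*
2. *If every node of $T$ is a sink of $T$, an ordering of $T$ and its correct parent sets can be found with $O(|V|\ell)$ family tests.*

*Proof* (1) If $|V|\le N$, eliminate all nodes directly. Otherwise choose $N$ nodes $z$ and compute their sets $C_V(z)$, which are their neighborhoods in the connected graph $\mathcal M_V$. If each is adjacent to all other nodes, take them as anchors.

If some $z$ is not, it has a neighbor $x$ with a neighbor outside $C_V(z)\cup\{z\}$. We find $x$ with one test per candidate, by Proposition 5(3). The neighbors of a childless node in $\mathcal M_V$ are pairwise adjacent, so $x$ has a child. Eliminate $x$ directly.

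Let $S$ be the eliminated set, and $\partial S$ its set of neighbors outside $S$. Repeatedly take an unexamined $y\in\partial S$ and list its neighbors outside $S\cup\partial S$. If there are any, eliminate $y$ with parents $\partial(S\cup\{y\})$. Each node is examined at most once and listed at most once, which gives the stated cost.

Every eliminated $y$ has a child. Otherwise its neighbors would be pairwise adjacent, and since one of them is in $S$, all would be in $S\cup\partial S$. Thus all childless nodes stay in $T$, and $An(T)=V$. As $S$ is connected and adjacent to $y$, Proposition 1(2) shows that the assigned parents are correct.

At the end, $S\cup\partial S=V$ by connectivity. Any two nodes are then joined by a path with interior in $S$, so all pairs are related by $\sim_T$. If $|T|\le N$, eliminate the rest directly. Otherwise any $N$ nodes of $T$ serve as anchors.

(2) Let $\mathcal D$ be the graph on $T$ that joins $u$ and $v$ when $u\sim_\emptyset v$, that is, when they have a common ancestor. We claim that for $u,v\in T'\subseteq T$, the relation $u\sim_{T'}v$ holds exactly when $u$ and $v$ are connected in $\mathcal D[T']$.

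Proper ancestors of nodes of $T'$ lie outside $T'$, so neighbors in $\mathcal D[T']$ are related. All nodes of $T'$ are relays, so Proposition 6(2) extends this along paths. Conversely, each edge of $\mathcal M_{T'}$ lies inside $An(\{u'\})$ for some $u'\in T'$. A path in $\mathcal M_{T'}$ therefore gives a chain of intersecting ancestor sets. This proves the claim.

Search $\mathcal D$ one component at a time, listing undiscovered neighbors by Proposition 5(3). Order the nodes by discovery. Every prefix induces a connected graph within each component it meets. Hence the parents of a node are precisely the earlier nodes of its component. □

We now turn to Stage 3. Let $F$ be the set $T\cap Z$ at its start. It depends on the coins but not on the order of $R$. A *state* is the set $T$, together with the current anchors, before or after a step of Stage 3.

**Proposition 9** *Outside an event of probability at most $n^{-3}$, determined by the coins and the order, every state has an anchor that is a relay of $T$.*

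*Proof* If any node has been frozen, then some anchor is frozen, and it is a sink. Otherwise $T=Z_0\cup U_k$ for some $0\le k\le r$, where $Z_0$ is the set of anchors that received tails.

Fix the order and $k$, and reveal the coins in reverse topological order of $\mathcal G$. Before seeing the coin of $z$, we know whether $z$ has a proper descendant in $Z_0\cup U_k$. If it has, heads makes $z$ a relay of this set. If it has not, tails does. So the probability that no anchor is a relay is $2^{-N}\le n^{-4}$. Sum over the $r+1\le n$ values of $k$. □

For $a\in An(T)$, define its *core* by

$$K_T(a)=\{a\}\cup\{b\in C_T(a): b\text{ is a relay of }T\}.$$

By Proposition 6(2),

$$C_T(b)\cap An(T)\subseteq C_T(a)\cup\{a\}\qquad\text{for all }b\in K_T(a).\tag{2}$$

Call $T$ *$k$-admissible* if $F\cup U_k\subseteq T\subseteq F\cup R$ and every node of $(T\cap R)\setminus U_k$ is a sink of $T$. The set $T'$ considered at step $k$ is always $k$-admissible. The next bound holds for all admissible sets simultaneously, so it does not matter how the frozen nodes were selected.

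**Proposition 10** *Fix the coins. With probability at least $1-2n^{-3}$ over the order, for all $1\le k\le r$, all $k$-admissible $T$ and all $a\in An(T)$,*

$$\big|(C_T(a)\cup\{a\})\cap U_k\big|\le7\ell\,\frac rk\,|K_T(a)|.$$

*Proof* The case $k=r$ is trivial, so fix $k<r$ and put $q=k/r$. For a nonempty $L\subseteq V$ and $x\in F\cup R$, let $B_x$ be the set of proper ancestors of $x$ that lie in $R\setminus L$ and are adjacent in $\mathcal M_{\{x\}}$ to a node of $L$. These sets do not depend on the order.

Say that $L$ is *bad for* $U\subseteq R$ if some $T$ with $F\cup U\subseteq T\subseteq F\cup R$ satisfies

$$\bigcup_{x\in T}B_x\subseteq U\qquad\text{and}\qquad\Big|\bigcup_{x\in T}B_x\Big|\ge D:=\frac{(|L|+5)\ell}{q}.$$

*Step 1: bad sets are unlikely.* First let $U$ contain each node of $R$ independently with probability $1-q$. Scan the nodes $x\in F\cup R$ in topological order, revealing membership in $U$ as follows.

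- If $B_x$ contains a node already known to be outside $U$, skip $x$.
- Otherwise reveal the unrevealed members of $B_x$ one by one, until one is outside $U$ or none remains. Call each revelation a *trial*, and call it a *success* if the node is in $U$.
- After an unsuccessful trial, check whether $x\in F\cup U$. If so, halt the scan. If not, go to the next $x$.

During the trials for $x$, the membership of $x$ is unrevealed, because all nodes revealed so far precede it. Given the past, a trial is thus a success with probability $1-q$, and leads to a halt with probability at least $q(1-q)$. The probability of a further success before halting is at most $1/(1+q)$. So at least $D$ successes occur with probability at most

$$(1+q)^{-D}\le2^{-qD}\le n^{-|L|-5}.$$

Suppose $L$ is bad, with witness $T$. The scan cannot halt, since a halt exhibits $x\in F\cup U\subseteq T$ with $B_x\not\subseteq U$. No $x\in T$ is skipped, so all of $\bigcup_{x\in T}B_x$ is revealed. Each of these nodes is revealed in a success, because a check that finds a node in $U$ halts the scan. Hence $L$ is bad with probability at most $n^{-|L|-5}$.

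The sum over $L$ is at most $2n^{-5}$. The set $U_k$ is distributed as $U$ conditioned on $|U|=r-k$. This is the most likely size, so it has probability at least $1/(r+1)\ge1/n$. Summing over $k$, with probability at least $1-2n^{-3}$ no $L$ is bad for any $U_k$.

*Step 2: the bound follows.* Given $k$, $T$ and $a$, take

$$L=\{a\}\cup\big((C_T(a)\cap An(T))\setminus T\big)\subseteq K_T(a).$$

By Proposition 1(2), the neighbors of $L$ in $\mathcal M_T$ that lie outside $L$ are exactly the nodes of $C_T(a)\cap T$.

Let $x\in T$ and $v\in B_x$. Since $\mathcal M_{\{x\}}\subseteq\mathcal M_T$, we have $v\in T$. The node $v$ has the proper descendant $x$ in $T$, so admissibility gives $v\in U_k$. As $L$ is not bad,

$$\Big|\bigcup_{x\in T}B_x\Big|<\frac{(|L|+5)\ell}{q}\le\frac{6\ell\,|K_T(a)|}{q}.$$

Now let $v\in(C_T(a)\cap U_k)\setminus K_T(a)$, so that $v$ is not a sink of $T$. It is adjacent in $\mathcal M_T$ to some $y\in L$. Thus $v$ and $y$ belong to the family formed by some $c\in An(T)$ and its parents.

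If $c\ne v$, choose $x\in T$ with $c\in An(\{x\})$. If $c=v$, choose a proper descendant $x\in T$ of $v$. In both cases $v\in B_x$. The set to be bounded is therefore contained in $K_T(a)\cup\bigcup_{x\in T}B_x$, which proves the claim. □

For the analysis, define the *unrestricted run* to be the version of Stage 3 that ignores the watch lists and checks every triple. We first prove that it is correct, and then that CE follows it.

**Proposition 11** *Fix coins and an order that avoid the exceptional events of Propositions 9 and 10. With probability at least $1-2n^{-3}$ over the samples and filters, in every state of the unrestricted run all pairs of nodes of $An(T)$ are related by $\sim_T$.*

*Proof* We maintain the following invariant:

$$z\sim_T v\quad\text{for every anchor }z\in An(T)\text{ and every }v\in An(T)\setminus\{z\}.\tag{3}$$

Since some anchor is a relay, (3) implies the conclusion by Proposition 6(2). The invariant holds after Stage 2. Freezing preserves it, because $T$ is unchanged and a new anchor is already related to all other nodes of $An(T)$.

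Fix decisions for the first $k-1$ steps under which (3) has always held, and let $E$ be the event that these decisions are taken. Suppose that eliminating $x_k$ would violate (3). Then there are an anchor $z_i$ and another node $a$, both in $An(T')$, with $a\not\sim_{T'}z_i$. We show that an alarm occurs with probability at least $1-2n^{-4}$ given $E$.

Put $K=K_{T'}(a)$. Then $z_i\notin K$, and (2) gives $b\not\sim_{T'}z_i$ for every $b\in K$. By (3), $b\sim_T z_i$. So every node of $K$ satisfies the first condition of Definition 6.

*Choice of the window.* Let $w\ge1$ be the least power of two with $w\ge h_k/(64\ell\gamma|K|)$. Either $w=1$ or

$$w<\frac{h_k}{32\ell\gamma|K|}.\tag{4}$$

In both cases $w\le h_k$, so the aligned interval $W$ of length $w$ containing $k$ lies in $\{1,\dots,r\}$. Since $u_W\ge r-k+1\ge h_k$, it is a window. For $k'\in W$ we have $h_{k'}\le2h_k$, and hence $\pi_W\ge\min(1,4\ell/|K|)$. The event $E_0=\{\Sigma(i,W)\cap K=\emptyset\}$ therefore has probability at most $e^{-4\ell}\le n^{-4}$.

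*Conditioning on the history.* The same sample may have been used at earlier steps. We claim that if $E$ and $E_0$ hold, adding any nodes of $K$ to $\Sigma(i,W)$ preserves $E$.

We argue step by step. A step that froze a node keeps its alarm. Consider a step that eliminated a node while $z_i$ was an anchor. It produced a set $T''\supseteq T'$ satisfying (3), and $K\cup\{z_i\}\subseteq An(T'')$. Thus $b\sim_{T''}z_i$ for all $b\in K$, and no added node causes an alarm at that step.

It follows that $\Pr(E\mid E_0)\le\Pr(E)$ whenever $\Pr(E_0)>0$. Hence $\Pr(E_0\mid E)\le n^{-4}$.

*The filters.* Let $P=(C_{T'}(a)\cup\{a\})\cap U_k$. By (2), it contains $C_{T'}(b)\cap U_k$ for every $b\in K$. If $w=1$, the filters are empty. Otherwise Proposition 10 and (4) give

$$\varphi_W|P|\le\frac{\gamma w}{r-k+1}\cdot\frac{7\ell r|K|}{k}\le\frac7{32}\cdot\frac{h_k\,r}{k(r-k+1)}\le\frac7{16}.$$

The $4\ell$ filters $Q(k,W,t)$ are independent of $E$. So one of them misses $P$, except with probability at most $2^{-4\ell}\le n^{-4}$.

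If the sample meets $K$ and a filter misses $P$, there is an alarm. Averaging over the histories and summing over $k$ finishes the proof. □

**Proposition 12** *With probability at least $1-n^{-3}$, CE takes the same decisions as the unrestricted run.*

*Proof* Consider an alarm $(i,W,b)$ at step $k$ of the unrestricted run. Since $C_T(b)\ne C_{T'}(b)$, Proposition 5(2) gives $x_k\in C_{T'}(b)$. Also $T'=T_W\setminus Y$ for some $Y\subseteq X_W$. So $x_k$ is on the watch list unless $|C_{T'}(b)\cap X_W|>j$, which requires $w>1$.

Let $U$ be the set of the $u_W$ nodes of $R$ not processed before $W$, and note that $U\setminus X_W\subseteq U_k$. It suffices to exclude, for every $(k,W,t,b)$ with $w>1$, the following event:

$$\exists\,Y\subseteq X_W:\quad|C_{T_W\setminus Y}(b)\cap X_W|\ge j\quad\text{and}\quad C_{T_W\setminus Y}(b)\cap(U\setminus X_W)\cap Q(k,W,t)=\emptyset.\tag{5}$$

Condition on the coins, the samples, and the order and filters before $W$. These determine $T_W$, because the unrestricted run never uses the order of the unprocessed nodes. The set $X_W$ is then a uniform $w$-subset of $U$, independent of $Q(k,W,t)$.

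For $\sigma\in\{\text{in},\text{out}\}^j$, run the exploration of Proposition 5 from $b$ with the following answers. A node outside $X_W$ has its status in $T_W$. The successive inspected nodes of $X_W$ receive the statuses $\sigma_1,\sigma_2,\dots$, and we stop at the $j$th. If (5) holds, then for some $\sigma$ this exploration meets $j$ nodes of $X_W$ without meeting a filter node in $U\setminus X_W$.

For fixed $\sigma$, the memberships in $X_W$ of the successively inspected nodes of $U$ behave as draws without replacement. Fix the numbers $g_1,\dots,g_j\ge0$ of nodes of $U\setminus X_W$ inspected before the first meeting and between consecutive meetings. The $j$ prescribed draws all fall in $X_W$ with probability at most $(w/u_W)^j$. The other nodes avoid the filter with probability $(1-\varphi_W)^{g_1+\dots+g_j}$.

Summing over the gaps and over $\sigma$, the probability of (5) is at most

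$$2^j\Big(\frac{w}{u_W\,\varphi_W}\Big)^j=\Big(\frac2\gamma\Big)^j=2^{-j^2}\le n^{-6}.$$

There are at most $4\ell(\ell+1)n^2\le n^3$ tuples $(k,W,t,b)$. If none of their events occurs, every alarm of the unrestricted run is on a watch list, and the two runs agree by induction on the steps. □

**Proposition 7** *For all sufficiently large $n$ and every distribution faithful to a DAG on $n$ variables, CE can be implemented so that it makes at most $n\,2^{5\sqrt{\log n}}$ family tests and returns a* **minimal I-map** *with probability at least $1-1/n$.*

*Proof* We first establish correctness and then count the tests.

*(1) Correctness.* The components of $\mathcal G$ are those of its moral graph. A graph search using Proposition 5(3) finds them with $O(n\ell)$ tests. Since d-connection within a component depends only on that component, the union of their boundary DAGs is a boundary DAG.

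Stages 1, 2 and 4 always assign correct parents. By Propositions 9–12, so does Stage 3, except with probability $6n^{-3}$ per component. By Proposition 1(1), the output is a minimal I-map except with probability $6n^{-2}$.

*(2) Cost of the watch lists.* We use a universal family of sets (Kleitman and Spencer, 1973). This is a family $\mathcal Y$ of subsets of $V$ such that, whenever $J'\subseteq J\subseteq V$ and $|J|\le j$, some member meets $J$ exactly in $J'$. One of size $2^j(2j+1)\ell$ exists, because that many uniformly random subsets fail with probability at most $(2n)^je^{-(2j+1)\ell}<1$.

Suppose $J=C_{T_W\setminus Y}(b)\cap X_W$ has at most $j$ elements. Choose $Y'\in\mathcal Y$ agreeing with $Y$ on $J$. By Proposition 5(2), replacing $Y$ by $Y'\cap X_W$ gives the same set $J$.

The watch list can therefore be computed from $\mathcal Y$ alone, by listing at most $j+1$ elements for each member. This takes $O(j\ell|\mathcal Y|)$ tests. The list has at most $j|\mathcal Y|$ nodes, and each causes one check of $O(\ell)$ tests. So each member of each sample costs $O(2^j\ell^3)$ tests.

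*(3) Total cost.* Windows of a given length are disjoint, and $\sum_k1/h_k=O(\ell)$. Their probabilities $\pi_W$ thus add up to $O(\gamma\ell^3)$. There are $O(\ell)$ lengths and $O(\ell)$ anchors. Over all components, the expected total size of the samples is at most some $\mu=\Theta(n\gamma\ell^5)$.

This size is a sum of independent indicators. By Chernoff's bound it exceeds $2\mu$ with probability at most $e^{-\mu/3}$, and in that case we abort before using the excess. The total probability of failure is at most $6n^{-2}+e^{-\mu/3}\le1/n$.

Stages 1, 2 and 4 use $O(n\ell^2)$ tests. The total is therefore

$$O(n\,\gamma\,2^j\ell^8)=O\big(n\,2^{2\sqrt{6\ell}}\,\ell^8\big).$$

Since $2\sqrt6<5$, this is at most $n\,2^{5\sqrt{\log n}}$ for large $n$. □
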